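# The exact price of a convex constraint in pointwise adaptive regression with functional covariates and multivariate Gaussian response

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel regression with a multivariate response is often run with one bandwidth per response. The fitted vector can then violate constraints that the regression function satisfies, such as summing to one. We determine the cost of keeping such a constraint at a point, for covariates in a semi-metric space at distinct positive distances from that point, a fixed number of responses, and Gaussian errors with known covariance. Each response is compared with its own oracle error bound. For every closed convex constraint set, the best worst-case ratio, divided by $\sqrt{2\log n}$, converges to a geometric constant $\kappa\in[1,\infty]$. When $\kappa$ is finite, a simple estimator attains the limit. Under polynomial small ball probabilities, all responses can reach their own adaptive Hölder rates if and only if $\kappa<\infty$. Among convex bodies of dimension at least three, only polytopes have finite $\kappa$ in every coordinate system. In a companion model of bounded, possibly singular, Gaussian conditional covariance matrices of size at least five, positive semidefiniteness costs a factor of exact order $n^{1/4}$, which one common bandwidth already achieves.

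**Keywords:** Functional regression; Multivariate response; Bandwidth selection; Convex constraint; Oracle inequality; Linear regularity

## 1 Introduction

Consider the spectrometric problem studied by Omar and Wang (2017), in which the fat, water and protein contents of a piece of meat are predicted from its absorbance curve. The contents need not depend on the curve equally smoothly, so it is natural to give each its own bandwidth. They are also percentages, and together with the remaining matter they add up to one hundred. A kernel estimator with a common bandwidth averages the observed response vectors and keeps this property. With different bandwidths the property is lost. A Euclidean projection restores it, but can pass the large error of a rough response on to a smooth one. We ask whether any estimator can have both the constraint and the accuracy of separate bandwidths.

Kernel regression with functional covariates is developed in Ferraty and Vieu (2006). For a scalar response, pointwise adaptation to unknown smoothness is possible at a logarithmic cost, and this cost is necessary in the classical models (Lepski, 1990; Brown and Low, 1996; Goldenshluger and Nemirovski, 1997). Exact constants for such costs go back to Donoho and Johnstone (1994) and Lepski and Spokoiny (1997). Chagny and Roche (2016) treat adaptation with functional covariates.

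For multivariate responses, Xiang et al. (2013) and Omar and Wang (2017) use separate bandwidths, and the latter ask for a simple way to choose them. Matsuda (2022) obtains sharp adaptation under integrated quadratic losses, and Liu (2026) finds how the integrated minimax rate depends on the number of responses. Neither addresses pointwise adaptation under a constraint linking the responses.

The conflict between separate bandwidths and constraints is best known for conditional covariance matrices. There a single bandwidth is used to secure definiteness (Yin et al., 2010), or separate smoothing is applied to Cholesky parameters in place of the entries (Chen and Leng, 2015). We know of no published result that decides for which constraints the conflict can be avoided.

In this paper we decide this for all closed convex sets $\Gamma\subset\mathbb R^q$, under pointwise loss, with $q$ fixed and Gaussian errors of known covariance. The answer is given by one number $\kappa$, which measures how far a point of $\Gamma$ can be from an intersection of coordinate slices while being close to each slice. The results are as follows.

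* For covariates at distinct positive distances from the target point, the best oracle ratio divided by $\sqrt{2\log n}$ tends to $\kappa$ (Theorem 3.1). Without a constraint $\kappa=1$, so $\kappa$ is exactly the price of the constraint.
* Under polynomial small ball probabilities and Hölder exponents at most one, the constraint acts on the adaptive rates like a division of the sample size by $\kappa^2$. If $\kappa=\infty$, these rates cannot all be attained (Theorem 3.6).
* Every polyhedron has $\kappa<\infty$. For $q\ge3$, every other convex body has $\kappa=\infty$ in some coordinate system (Theorem 3.7). For a semialgebraic set, $\kappa=\infty$ forces a polynomial loss (Theorem 3.8).

Section 2 gives the model and the estimator, and Section 3 proves these results. Section 4 treats compositions, ordered responses, the Euclidean ball and covariance matrices. Section 5 concludes.

## 2 Model and Estimation

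Let $\mathcal F$ be a space with a semi-metric $d$, and fix $x\in\mathcal F$. We observe

$$Y_i=r(\mathcal X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $r=(r_1,\dots,r_q)^t$ takes its values in a known closed convex set $\Gamma\subset\mathbb R^q$. The errors have covariance matrix $V$, with $\sigma_l^2=V_{ll}>0$. The range of $V$ is taken to be the linear span of $\Gamma-\Gamma$. Thus $V$ is positive definite when $\Gamma$ has interior points, and the errors sum to zero when the responses sum to one. On this span we use the norms

$$|z|_\sigma=\max_l|z_l|/\sigma_l,\qquad |z|_V=(z^tV^+z)^{1/2},$$

where $V^+$ is the pseudo-inverse. By the Cauchy–Schwarz inequality, $|z|_\sigma\le|z|_V$. The corresponding distances to a set are written $\operatorname{dist}_\sigma$ and $\operatorname{dist}_V$.

Relabel the sample so that the distances $d_i=d(x,\mathcal X_i)$ are non-decreasing. Let $m_k=k^{-1}\sum_{i\le k}Y_i$. In the absence of ties, this is the kernel estimator with uniform kernel and bandwidth $d_k$. Given two numbers $t>0$ and $g\ge1$, our estimator is computed in three steps.

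1. Let $v_k$ be the projection of $m_k$ on $\Gamma$ in the norm $|\cdot|_V$. Form the intervals
$$I_{lk}=\{w_l:\ w\in\Gamma,\ |w-v_k|_V\le t/\sqrt k\}.$$

2. For each response $l$, let $\hat k_l$ be the largest $k\le n$ such that some closed interval of length at most $3g\sigma_l/\sqrt k$ meets all of $I_{l1},\dots,I_{lk}$. The bandwidth of response $l$ is $d_{\hat k_l}$.

3. Let $\hat r(x)$ minimise, over $w\in\Gamma$, the convex function
$$\max_{l\le q}\ \max_{k\le\hat k_l}\ \sqrt k\,|w_l-v_{kl}|/\sigma_l.\tag{2}$$
If there are several minimisers, take the one of least Euclidean norm.

Step 2 is a version of the intersection of confidence intervals rule of Goldenshluger and Nemirovski (1997). Here the intervals are projections of a joint confidence region cut by $\Gamma$, so the other responses and their correlations enter each of them. No search over vectors of bandwidths is needed.

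## 3 Asymptotic properties

Throughout, $\Gamma$ and $V$ are fixed and $n\to\infty$. For independent and identically distributed covariates, put $\phi_x(h)=P(d(x,\mathcal X)\le h)$. Each result uses some of the following hypotheses.

**(H1)** $\Gamma$ is closed and convex, and $r$ takes its values in $\Gamma$.

**(H2)** The errors are independent $N(0,V)$ vectors, independent of the covariates. The matrix $V$ is known and is as in Section 2.

**(H3)** The covariates are fixed, or conditioned on, and $0<d_1<\dots<d_n$.

**(H4)** The covariates are independent and identically distributed. For some $b\in(0,1]^q$, the function $r$ belongs to the class $\mathcal H(b)$ of $\Gamma$-valued functions with
$$|r_l(x')-r_l(x'')|\le\sigma_l\,d(x',x'')^{b_l}\quad\text{for all }l,x',x''.$$

**(H5)** We have $d\le1$, and there are $C_1,C_2,\tau>0$ with $C_1h^\tau\le\phi_x(h)\le C_2h^\tau$ for $0<h\le1$.

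Hypothesis H3 holds almost surely for an independent sample in which $d(x,\mathcal X)$ has a continuous distribution. It places no restriction on the dimension of the covariate.

Write $\|W\|_2=(EW^2)^{1/2}$, and define

$$B_l(k)=\max_{i\le k}|r_l(\mathcal X_i)-r_l(x)|,\qquad \rho_l(g)=\min_{k\le n}\{B_l(k)+g\sigma_l/\sqrt k\}.$$

Then $\rho_l=\rho_l(1)$ is the usual bound, bias plus standard deviation, for response $l$ at its best bandwidth. Under H3, put

$$R(\tilde r)=\sup_{r:\mathcal F\to\Gamma}\ \max_l\frac{\|\tilde r_l-r_l(x)\|_2}{\rho_l},\qquad \Lambda_n=\inf_{\tilde r}R(\tilde r).$$

The infimum is over all estimators of $r(x)$ with values in $\Gamma$.

For $u\in\Gamma$ and a non-empty $S\subset\{1,\dots,q\}$, define the slice $\Gamma_S(u)=\{w\in\Gamma:w_l=u_l\text{ for }l\in S\}$, and write $\Gamma_l(u)$ when $S=\{l\}$. Let

$$\kappa=\sup_{u,v\in\Gamma,\ S}\ \frac{\operatorname{dist}_\sigma(v,\Gamma_S(u))}{\max_{l\in S}\operatorname{dist}_V(v,\Gamma_l(u))},\tag{3}$$

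where triples with $v\in\Gamma_S(u)$ are omitted. In the language of Bauschke and Borwein (1996), this is a uniform linear regularity constant for the coordinate slices. By equivalence of norms, its finiteness does not depend on $V$.

**Result B1.** *The denominator in (3) is at least $\max_{l\in S}|u_l-v_l|/\sigma_l$. Equality holds if $v$ is in the relative interior of $\Gamma$ and $u$ is close enough to $v$. Moreover $\kappa\ge1$, and $\kappa=1$ if $\Gamma=\mathbb R^q$ or $q\le2$.*

The inequality follows from $|\cdot|_\sigma\le|\cdot|_V$. Equality is attained at the points $v+(u_l-v_l)Ve_l/\sigma_l^2$, where $e_l$ is the $l$th coordinate vector, and taking $S=\{l\}$ then gives $\kappa\ge1$. The ratio in (3) is at most one if $S$ is a singleton, if $S=\{1,\dots,q\}$, or if $\Gamma=\mathbb R^q$. This gives the last claim.

**Theorem 3.1** *Under H1–H3,*

$$\lim_{n\to\infty}\frac{\Lambda_n}{\sqrt{2\log n}}=\kappa\in[1,\infty].$$

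*If $\kappa<\infty$, the limit is attained by the estimator of Section 2 with $t=\sqrt{2\log n}+1$ and $g=1$.*

**Proof** The upper bound is Lemma 3.4(iii) with $g=1$, and it rests on Lemmas 3.2 and 3.3. The lower bound is derived after Lemma 3.5.

The first lemma passes from slices to boxes without any loss in the constant. Its proof uses the penalisation device of Ekeland (1974).

**Lemma 3.2** *Let $\kappa<\infty$, and let $Q=\prod_lQ_l$ be a product of closed intervals, possibly unbounded, that meets $\Gamma$. For $z\in\Gamma$ put $f_l(z)=\operatorname{dist}_V(z,\{w\in\Gamma:w_l\in Q_l\})$ and $f=\max_lf_l$. Then*

$$\operatorname{dist}_\sigma(v,\Gamma\cap Q)\le\kappa f(v)\qquad\text{for all }v\in\Gamma.$$

**Proof** The functions $f_l$ are convex and continuous. Fix $\kappa'>\kappa$, and let $z$ minimise $f(z)+|z-v|_\sigma/\kappa'$ over $\Gamma$. Then $|z-v|_\sigma\le\kappa'f(v)$. It suffices to show that $f(z)=0$ and to let $\kappa'\downarrow\kappa$.

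Suppose that $s=f(z)>0$, and let $S=\{l:f_l(z)=s\}$. For $l\in S$ we have $z_l\notin Q_l$. Let $c_l$ be the endpoint of $Q_l$ nearest to $z_l$, and let $H_l\supset Q_l$ be the closed half-line from $c_l$ that does not contain $z_l$. Any segment from $z$ to $\{w_l\in Q_l\}$ meets $\{w_l=c_l\}$. Hence

$$\operatorname{dist}_V(z,\{w\in\Gamma:w_l=c_l\})\le s,\qquad l\in S.\tag{4}$$

Let $u$ be a point nearest to $z$, in $|\cdot|_\sigma$, in the non-empty closed set $G=\{w\in\Gamma:w_l\in H_l\text{ for }l\in S\}$. We claim that $|u-z|_\sigma\le\kappa s$. Put $S'=\{l\in S:u_l=c_l\}$. By (3) and (4), there is $w\in\Gamma$ that agrees with $u$ on $S'$ and has $|w-z|_\sigma\le\kappa s$. (If $S'$ is empty, take $w=z$.) For small $\theta>0$, the point $u+\theta(w-u)$ lies in $G$. If the claim failed, this point would be closer to $z$ than $u$ is.

Now put $z_\theta=z+\theta(u-z)$. For $l\in S$, the $l$th coordinate of $z_\theta$ equals $c_l$ at some $\theta_l\in(0,1]$, and $f_l$ vanishes there. Convexity gives $f_l(z_\theta)\le(1-\theta)s$ for $\theta\le\theta_l$. For $l\notin S$ the same bound holds for small $\theta$, by continuity. So for small $\theta>0$, moving from $z$ to $z_\theta$ changes the minimised function by at most $-\theta s+\theta\kappa s/\kappa'<0$. This is a contradiction. ∎

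The next lemma shows that $\kappa$ is paid only once, however many different bandwidths are in use.

**Lemma 3.3** *If $\kappa<\infty$, then for every sample the minimum of (2) is at most $\kappa t+3g$.*

**Proof** Let $U_l$ be an interval as in Step 2 for $k=\hat k_l$. Let $J_{lk}$ be the closed interval with centre $v_{kl}$ and half-length $(\kappa t+3g)\sigma_l/\sqrt k$. For $k\le\hat k_l$, the interval $U_l$ meets $I_{lk}$, whose points are within $t\sigma_l/\sqrt k$ of $v_{kl}$. Since $\kappa\ge1$, it follows that $U_l\subset J_{lk}$.

Let $Q^k$ be the box whose $l$th side is $\bigcap_{k\le i\le\hat k_l}J_{li}$, read as $\mathbb R$ when $k>\hat k_l$. We show by downward induction that $Q^k$ meets $\Gamma$. This is clear for $k=n+1$.

Suppose that $Q^{k+1}$ meets $\Gamma$. Its $l$th side is $\mathbb R$ if $\hat k_l\le k$, and contains $U_l$ otherwise. In both cases it meets $I_{lk}$. By the definition of $I_{lk}$, Lemma 3.2 applies to $Q^{k+1}$ with $f(v_k)\le t/\sqrt k$. It gives $w\in\Gamma\cap Q^{k+1}$ with $|w-v_k|_\sigma\le\kappa t/\sqrt k$, and such a point lies in $Q^k$.

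Finally, (2) is at most $\kappa t+3g$ on $\Gamma\cap Q^1$. ∎

Put $\xi_k=k^{-1/2}|\sum_{i\le k}\varepsilon_i|_V$ and $\Omega=\{\max_{k\le n}\xi_k\le t\}$.

**Lemma 3.4** *Assume H1, H2 and $\kappa<\infty$, and condition on the covariates.*

*(i) For each $l$ there is an index $k_*$, not depending on the errors, such that*
$$|\hat r_l(x)-r_l(x)|\le\Big(4+\frac{\kappa t+\xi_{k_*}}g\Big)\rho_l(g)+\sigma_l(\kappa t+3g+\xi_1)1_{\Omega^c}.$$

*(ii) For $t\ge\sqrt2$, we have $P(\Omega^c)\le e(1+2t^2\log n)\,t^qe^{-t^2/2}$.*

*(iii) Let $t=\sqrt{2\log n}+1$ and $1\le g\le\kappa t$. For $n\ge n_0(\kappa,q)$,*
$$\|\hat r_l(x)-r_l(x)\|_2\le\Big(5+\frac{\kappa t+\sqrt q}g\Big)\rho_l(g).$$

**Proof** (i) By convexity, $\mu_k=k^{-1}\sum_{i\le k}r(\mathcal X_i)$ lies in $\Gamma$. Projection on $\Gamma$ is non-expansive, so $|v_k-\mu_k|_V\le\xi_k/\sqrt k$. With Lemma 3.3 this gives

$$|\hat r_l(x)-r_l(x)|\le B_l(k)+\sigma_l(\kappa t+3g+\xi_k)/\sqrt k,\qquad k\le\hat k_l.\tag{5}$$

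Let $k_*$ be the least $k$ with $g\sigma_l/\sqrt k\le\rho_l(g)$. It does not exceed the minimiser in the definition of $\rho_l(g)$, so $B_l(k_*)\le\rho_l(g)$.

We check that $\hat k_l\ge k_*$ on $\Omega$. This is trivial if $k_*=1$. Otherwise, minimality gives $\rho_l(g)\le\sqrt2g\sigma_l/\sqrt{k_*}$, so the interval $r_l(x)\pm B_l(k_*)$ has length at most $3g\sigma_l/\sqrt{k_*}$. For each $k\le k_*$ it contains $\mu_{kl}$, which lies in $I_{lk}$ on $\Omega$.

Now use (5) with $k=k_*$ on $\Omega$, and with $k=1$ on $\Omega^c$.

(ii) Put $\eta=t^{-2}$. Cover $\{1,\dots,n\}$ by at most $1+2t^2\log n$ blocks $[(1+\eta)^j,(1+\eta)^{j+1})$. Let $N$ be the largest index in a block. The process $\exp\{(1-\eta)k\xi_k^2/(2N)\}$, $k\le N$, is a submartingale whose final mean is at most $\eta^{-q/2}$. By Doob's inequality, the probability that $\xi_k>t$ somewhere in the block is at most

$$t^q\exp\Big\{-\frac{(1-\eta)t^2}{2(1+\eta)}\Big\}\le t^qe^{1-t^2/2}.$$

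(iii) For this $t$, part (ii) gives $t^2P(\Omega^c)=o(1/n)$. Also $E\xi_1^21\{\xi_1>3t\}=o(1/n)$. The last term in (i) therefore has norm $o(\sigma_l/\sqrt n)$. It remains to note that $\rho_l(g)\ge\sigma_l/\sqrt n$ and $\|\xi_{k_*}\|_2\le\sqrt q$. ∎

The lower bounds need a nearly extremal configuration in (3) that is stable under small errors.

**Lemma 3.5** *Let $0<\kappa'<\kappa\le\infty$. There exist a set $S$, a number $M>0$ and points $u,v,v^l\in\Gamma$ $(l\in S)$, with $D=|u-v|_\sigma>0$, such that:*

*(i) $v^l_l=u_l$ and $|v^l-v|_V\le D/\kappa'$ for $l\in S$.*

*(ii) Let $0<\theta\le1$, $\delta\ge0$ and $v(\theta)=u+\theta(v-u)$. Every $\Gamma$-valued random vector $W$ satisfies*
$$\max_j\frac{\|W_j-v_j(\theta)\|_2}{\sigma_j}\ge(\theta D-M\delta)\,P\Big(\max_{l\in S}|W_l-u_l|\le\delta\Big)^{1/2}.$$

**Proof** Choose $u^0,v,S$ for which the ratio in (3) exceeds $\kappa'$. Put

$$G(y)=\operatorname{dist}_\sigma(v,\{w\in\Gamma:w_S=y\}),\qquad G_l(c)=\operatorname{dist}_V(v,\{w\in\Gamma:w_l=c\}),$$

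with value $\infty$ when the set is empty. These functions are convex. The function $G$ is lower semicontinuous, because its sublevel sets are projections of compact sets.

Move $u^0$ along a segment towards a relative interior point of $\Gamma$. By convexity, each $G_l$ is upper semicontinuous along the segment at its starting point. Hence some relative interior point $u^1$ still satisfies $G(u^1_S)>\kappa'\max_{l\in S}G_l(u^1_l)$. Let $u$ be a point of $\Gamma_S(u^1)$ nearest to $v$ in $|\cdot|_\sigma$. Let $v^l$ be the point of $\Gamma_l(u^1)$ nearest to $v$ in $|\cdot|_V$. Then (i) holds.

The point $u_S$ lies in the relative interior of the domain of $G$, so $G$ has a subgradient there (Rockafellar, 1970, Theorems 6.6 and 23.4). Thus, for some $M>0$, every $w\in\Gamma$ has $|w-v|_\sigma\ge D-M\max_{l\in S}|w_l-u_l|$. Since $|v-v(\theta)|_\sigma=(1-\theta)D$, we obtain

$$|w-v(\theta)|_\sigma\ge\theta D-M\max_{l\in S}|w_l-u_l|,\qquad w\in\Gamma.\tag{6}$$

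Let $A$ be the event in (ii). We may assume that $P(A)>0$ and that $W$ is square integrable. The point $w=E(W\mid A)$ lies in $\Gamma$, and $\|W_j-v_j(\theta)\|_2\ge P(A)^{1/2}|w_j-v_j(\theta)|$. Now apply (6). ∎

**Lower bound in Theorem 3.1.** Take $\kappa'<\kappa$ and the points of Lemma 3.5. For a given $k$, consider the following laws of the sample.

* Under $P_0$, the function $r$ equals $v$ at $x,\mathcal X_1,\dots,\mathcal X_k$, and equals $u$ at the other covariates.
* Under $P_l$, for $l\in S$, the same holds with $v^l$ in place of $v$.

By H3, each is realised by a $\Gamma$-valued piecewise linear function of $d(x,\cdot)$. Under $P_0$ we have $\rho_j\le\sigma_j/\sqrt k$ for all $j$. Under $P_l$ the response $r_l$ is constant, so $\rho_l=\sigma_l/\sqrt n$.

Fix $\eta\in(0,1)$ and $\delta>0$, and take $k=\lfloor2(1-\eta)(\kappa'/D)^2\log n\rfloor$. It suffices to consider estimators with $R(\tilde r)=O(\sqrt{\log n})$ along a subsequence. By Chebyshev's inequality, the event $A_l=\{|\tilde r_l-u_l|>\delta\}$ has $P_l(A_l)=O(\log n/n)$.

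The laws $P_0$ and $P_l$ are Gaussian shifts at Mahalanobis distance at most $\sqrt{2(1-\eta)\log n}$. With $\Phi$ the standard normal distribution function, the Neyman–Pearson lemma gives

$$P_0(A_l)\le\Phi\Big(\Phi^{-1}(P_l(A_l))+\sqrt{2(1-\eta)\log n}\Big)\to0.$$

For a single $l$ this is the argument of Lepski (1990) and Brown and Low (1996). Here it holds for all $l\in S$ under the same law $P_0$, so Lemma 3.5(ii) with $\theta=1$ yields

$$R(\tilde r)\ge(1-o(1))(D-M\delta)\sqrt k.$$

Letting $\delta\downarrow0$, $\eta\downarrow0$ and then $\kappa'\uparrow\kappa$ proves Theorem 3.1. ∎

This cost comes from not knowing the smoothness. Suppose that the numbers $\rho_l$ and the minimising indices $k_l$ were known. Minimising $\max_l|w_l-m_{k_l,l}|/\rho_l$ over $\Gamma$ would then give errors of norm at most $2\sqrt q\,\rho_l$ for every $\Gamma$, because $r(x)$ is itself a candidate.

The supremum in Theorem 3.1 is over all regression functions. The next theorem shows that $\kappa$ also governs fixed Hölder classes. Write $\psi_n(\beta)=(\log n/n)^{\beta/(2\beta+\tau)}$ for the usual adaptive rate. Expectations now include the covariates.

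**Theorem 3.6** *Assume H1, H2 and H4.*

*(i) Let $\kappa<\infty$ and $t=g=3\sqrt{\log n}$. For each $l$ and every sequence $h$ with $\log n/(n\phi_x(h))\to0$, we have, almost completely,*
$$|\hat r_l(x)-r_l(x)|=O(h^{b_l})+O_{a.co.}\Big(\sqrt{\frac{\log n}{n\phi_x(h)}}\Big).$$

*(ii) Assume H5 and $\kappa<\infty$, and take $t=\sqrt{2\log n}+1$ and $g=\kappa t$. With $C$ depending only on $C_1$, for all $b$ and $l$,*
$$\limsup_n\ \sup_{r\in\mathcal H(b)}\frac{\|\hat r_l(x)-r_l(x)\|_2}{\sigma_l\psi_n(b_l)}\le C\kappa^{2b_l/(2b_l+\tau)}.$$

*(iii) Assume H5, and let $0<\alpha<\beta\le1$. Suppose that $\Gamma$-valued estimators satisfy $\sup_{\mathcal H(b)}\|\tilde r_l-r_l(x)\|_2=O(\psi_n(\beta))$ whenever $b\in\{\alpha,\beta\}^q$ and $b_l=\beta$. Then, with $c>0$ depending only on $\alpha,\beta,\tau,C_2$,*
$$\liminf_n\ \sup_{r\in\mathcal H(\alpha,\dots,\alpha)}\max_l\frac{\|\tilde r_l-r_l(x)\|_2}{\sigma_l\psi_n(\alpha)}\ge c\,\kappa^{2\alpha/(2\alpha+\tau)}.$$

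*In particular, under H5, one sequence of $\Gamma$-valued estimators can attain the rates $\psi_n(b_l)$ on every $\mathcal H(b)$ if and only if $\kappa<\infty$.*

**Proof** Let $N(h)=\#\{i:d_i\le h\}$. By Chernoff's bound, $N(h)\ge n\phi_x(h)/2$ outside an event of probability at most $e^{-n\phi_x(h)/8}$. In that case

$$\rho_l(g)\le\sigma_l\Big\{h^{b_l}+g\sqrt{2/(n\phi_x(h))}\Big\}.\tag{7}$$

(i) On $\Omega$ the error is at most $(\kappa+5)\rho_l(g)$, by Lemma 3.4(i). The probabilities of $\Omega^c$ and of the failure of (7) are summable in $n$.

(ii) Use Lemma 3.4(iii) and (7) with $h=(g^2/n)^{1/(2b_l+\tau)}$. The failure probability of (7) decays faster than any power of $n$, and $\rho_l(g)\le\sigma_l(1+g)$ always.

(iii) Apply Lemma 3.5 with $1/2\le\kappa'<\kappa$, so that $|v^l-u|_\sigma\le3D$. Put

$$\zeta=\frac\beta{2\beta+\tau}-\frac\alpha{2\alpha+\tau},\qquad h^{2\alpha+\tau}=\frac{\zeta\kappa'^2\log n}{C_2n},\qquad\theta=\frac{h^\alpha}{3D}.$$

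Let $p=(1-d(x,\cdot)/h)_+$. Let $P_0$ correspond to $r=u+\theta p\,(v-u)$, and $P_l$ to $r=u+\theta p\,(v^l-u)$. Since $|p(x')-p(x'')|\le(d(x',x'')/h)^\alpha$, all these functions belong to $\mathcal H(\alpha,\dots,\alpha)$ for large $n$. Under $P_l$ the $l$th response is constant, so we may take $b_l=\beta$.

Put $\delta=\theta D/(2M)$, which is of order $\psi_n(\alpha)$, and $A_l=\{|\tilde r_l-u_l|>\delta\}$. Then $P_l(A_l)=O((\log n/n)^{2\zeta})$.

The event $N(h)\le2C_2nh^\tau$ has probability tending to one. On it, given the covariates, the squared Mahalanobis distance between $P_0$ and $P_l$ is at most $N(h)(\theta D/\kappa')^2\le\zeta\log n$. The conditional second moment of the likelihood ratio is therefore at most $n^\zeta$. By the Cauchy–Schwarz inequality,

$$P_0(A_l)\le o(1)+\{n^\zeta P_l(A_l)\}^{1/2}\to0.$$

Lemma 3.5(ii) now gives $\max_j\|\tilde r_j-r_j(x)\|_2/\sigma_j\ge(1-o(1))h^\alpha/6$ under $P_0$. Let $\kappa'\uparrow\kappa$. ∎

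Part (i) has the form of the bound in Omar and Wang (2017). Here, however, each response has its own exponent and its own best bandwidth, neither is supplied to the estimator, and the estimate lies in $\Gamma$.

We next ask which sets have finite $\kappa$. The answer is akin to the theorem of Walkup and Wets (1969), which characterises polyhedra by the Lipschitz behaviour of their sections. The additional point here is that the single slices must stay close while their intersection does not.

**Theorem 3.7** *If $\Gamma$ is a polyhedron, then $\kappa<\infty$. Conversely, let $q\ge3$, and let $\Gamma$ be compact and convex with non-empty interior. If $\kappa$ is finite for $T\Gamma$ for every invertible matrix $T$, then $\Gamma$ is a polytope.*

**Proof** By Hoffman (1952), the distance to the solution set of a feasible system of linear inequalities is at most a constant times the largest violation, and the constant does not depend on the right-hand side. For a polyhedron this gives $\operatorname{dist}_\sigma(v,\Gamma_S(u))\le C\max_{l\in S}|u_l-v_l|/\sigma_l$ for all $u,v\in\Gamma$. Hence $\kappa<\infty$ by Result B1.

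For the converse, suppose that $\Gamma$ is not a polytope. We use Euclidean distances. By Klee (1959), a convex body is a polytope if all its two-dimensional orthogonal projections are polygons. So some such projection of $\Gamma$ has infinitely many extreme points.

Take distinct extreme points $y_i$ that converge to a point $y$ from one side along the boundary. The one-sided tangent line at $y$ supports the projection, and its distance from $y_i$ is $o(\|y_i-y\|)$. The face that it cuts out does not extend beyond $y$ on the side of the $y_i$, since these are extreme points. So the distance from $y_i$ to that face is eventually $\|y_i-y\|$.

Lifting to $\Gamma$, we obtain a linear form $\ell$, the face $F$ on which it is maximal, and points $v_i\in\Gamma\setminus F$ with

$$\ell(u_i-v_i)=o(D_i).$$

Here $u_i$ is the point of $F$ nearest to $v_i$, and $D_i=\|v_i-u_i\|$. Moving $v_i$ towards $u_i$ preserves this relation, so we may assume $D_i\to0$. Along a subsequence, $u_i\to u$ and $(v_i-u_i)/D_i\to e$, with $\ell(e)=0$.

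Let $z$ be an interior point of $\Gamma$. Since $q\ge3$, some non-zero linear form $L$ vanishes on both $e$ and $z-u$. It satisfies $\min_\Gamma L<L(u)<\max_\Gamma L$. This is an open condition on $L$, so the space of forms vanishing on $e$ has a basis $L_1,\dots,L_{q-1}$ whose members all satisfy it. Complete this basis to a coordinate system $T$, and take $S=\{1,\dots,q-1\}$.

In these coordinates, the slice through $u_i$ indexed by $S$ is $\Gamma\cap(u_i+\mathbb Re)$. It is contained in $F$, so its distance from $v_i$ is at least $D_i$.

On the other hand, $L_l(v_i-u_i)=o(D_i)$ for $l\in S$. Moving $v_i$ a fraction $o(D_i)$ of the way towards a maximiser or a minimiser of $L_l$ therefore makes $L_l$ equal to $L_l(u_i)$. Each single slice is thus within $o(D_i)$ of $v_i$, and $\kappa=\infty$ for $T\Gamma$. ∎

For sets described by polynomial inequalities, an infinite constant always means a polynomial loss.

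**Theorem 3.8** *Assume H1–H3, and let $\Gamma$ be semialgebraic. If $\kappa=\infty$, there is $c>0$ such that $\Lambda_n\ge n^c$ for all large $n$.*

The proof uses the following lemma.

**Lemma 3.9** *Assume H1–H3. Let $u,v\in\Gamma$ and $1\le k\le n$, with $\operatorname{dist}_V(v,\Gamma_l(u))\le k^{-1/2}$ for $l\in S$. If a $\Gamma$-valued estimator has $R(\tilde r)=\lambda<\infty$, then some $w\in\Gamma$ satisfies*

$$|w-v|_\sigma\le\lambda/\sqrt k,\qquad|w_l-u_l|\le2\sigma_l\lambda/\sqrt n\quad(l\in S).$$

**Proof** Define $P_0$ and $P_l$ as in the lower bound of Theorem 3.1, with $v^l$ the point of $\Gamma_l(u)$ nearest to $v$. Take $w=E_0\tilde r\in\Gamma$. The first bound follows from $\rho_j\le\sigma_j/\sqrt k$ under $P_0$. The second follows from the Cauchy–Schwarz inequality, because $E_l(dP_0/dP_l)^2\le e$ and $\rho_l=\sigma_l/\sqrt n$ under $P_l$. ∎

**Proof of Theorem 3.8** For $A\ge1$, call $\eta>0$ admissible if there are $u,v\in\Gamma$, a set $S$ and $s\in[\eta,1]$ with the following two properties.

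* We have $\operatorname{dist}_V(v,\Gamma_l(u))\le s$ for $l\in S$.
* Every $w\in\Gamma$ with $\max_{l\in S}|w_l-u_l|/\sigma_l\le\eta$ satisfies $|w-v|_\sigma\ge As$.

Admissible values exist. Indeed, apply Lemma 3.5 with $\kappa'=2A$, replace $v$ by $v(\theta)$, take $s=\theta D/(2A)$ with $\theta$ small, and use (6). Any positive number below an admissible one is admissible.

By the Tarski–Seidenberg theorem, the supremum of the admissible values is a positive semialgebraic function of $A$. Its reciprocal grows at most polynomially (Bochnak et al., 1998, Section 2.6). So there is $a>0$ such that $\eta=A^{-a}$ is admissible for all large $A$.

Take $A=n^{1/(2a+2)}$, so that $\eta=A/\sqrt n$, and put $k=\lfloor s^{-2}\rfloor$. Then $1\le k\le n$ and $s\le k^{-1/2}\le\sqrt2s$. If $R(\tilde r)\le A/2$, the point $w$ of Lemma 3.9 contradicts the second property. Hence $\Lambda_n\ge A/2$. ∎

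## 4 Examples

### 4.1 Compositions and ordered responses

**Example 1.** Let $\Gamma=\{w:w_l\ge0,\ \sum_lw_l=1\}$. Then

$$\kappa=\frac{\sigma_1+\dots+\sigma_q}{\min_l\sigma_l}-1.$$

For the lower bound, let $j$ minimise $\sigma_j$, and let $S$ consist of the other indices. Take $v$ in the relative interior, and $u_l=v_l+\theta\sigma_l$ for $l\in S$, with $\theta$ small. The denominator in (3) is $\theta$, by Result B1. The numerator is at least $\theta\sum_{l\ne j}\sigma_l/\sigma_j$, because $\Gamma_S(u)=\{u\}$.

For the upper bound, let $|u_l-v_l|\le s\sigma_l$ on a proper subset $S$. Replace $v_S$ by $u_S$, and restore the total by changing the other coordinates all in the same direction, keeping them non-negative. Each changes by at most $s\sum_{l\in S}\sigma_l$, which gives the stated bound. The full set $S$ contributes at most one, and the stated value is at least one because the errors sum to zero.

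With equal variances, $\kappa=q-1$. Requiring three predicted proportions to form a composition thus asymptotically doubles the best oracle ratio.

**Example 2.** Let $\Gamma=\{w_1\le\dots\le w_q\}$, with equal variances and any positive definite $V$. Then $\kappa=1$ for every $q$.

To see this, let $w_j$ be the point nearest to $v_j$ in the interval $[\max_{l\in S,\,l\le j}u_l,\ \min_{l\in S,\,l\ge j}u_l]$, where an endpoint is infinite if its index set is empty. Then $w\in\Gamma_S(u)$. If $w_j=u_l>v_j$ with $l\le j$, then $w_j-v_j\le u_l-v_l$, and the other case is symmetric. So $\max_j|w_j-v_j|\le\max_{l\in S}|u_l-v_l|$, and Result B1 applies.

### 4.2 The Euclidean ball

**Theorem 4.1** *Assume H1–H3, with $\Gamma$ the Euclidean unit ball, $V=I$ and $q\ge3$. There are $c,C>0$, depending only on $q$, such that for large $n$*

$$c\,n^{1/6}\le\Lambda_n\le C\,n^{1/6}(\log n)^{1/3}.$$

**Proof** For the lower bound, let $k=\lceil n^{2/3}\rceil$ and $s=k^{-1/2}\le1/2$. In the first three coordinates, with zeros elsewhere, take

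$$u=\Big(\tfrac1{\sqrt2},\tfrac1{\sqrt2},0\Big),\qquad v=\Big(\tfrac{1-s}{\sqrt2},\tfrac{1-s}{\sqrt2},\sqrt s\Big).$$

The points $v\pm s(1,-1,0)/\sqrt2$ have squared norm $1-s+2s^2\le1$, and lie in $\Gamma_1(u)$ and $\Gamma_2(u)$ respectively. Lemma 3.9 with $S=\{1,2\}$ gives $w\in\Gamma$ with

$$w_3\ge k^{-1/4}-\lambda k^{-1/2},\qquad w_3^2\le1-w_1^2-w_2^2\le6\lambda/\sqrt n.$$

These inequalities force $\lambda\ge cn^{1/6}$.

For the upper bound we need a substitute for Lemma 3.2. Let $v\in\Gamma$, and let a box $Q$ contain a point $u\in\Gamma$. Let $v'$ be the point of $Q$ nearest to $v$, and put $a=\|v'-v\|\le2$. Let $w$ be the first point of $\Gamma$ on the segment from $v'$ to $u$. If $w\ne v'$, then $\|w\|=1$ and $\langle w,v'-w\rangle\ge0$, so $\|v'-w\|^2\le\|v'\|^2-1\le4a$. In all cases

$$w\in\Gamma\cap Q,\qquad\|v-w\|\le4\sqrt a.\tag{8}$$

Take $t=\sqrt{2\log n}+1$, $g=1$ and $N=\lceil(tn)^{2/3}\rceil$, and restrict Step 2 to $k\le N$. Give $J_{lk}$ the half-length $\omega_k$, where

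$$\omega_N=\frac{t+3}{\sqrt N},\qquad\omega_k=\frac{t+3}{\sqrt k}+4\Big(\frac{qt^2}k\Big)^{1/4}\quad(k<N).$$

The induction of Lemma 3.3 now starts from $v_N\in Q^N$ and proceeds by (8), with $a\le t\sqrt{q/k}$. Hence $\Gamma\cap Q^1$ is non-empty, and we use its point of least norm as the estimate.

On $\Omega$, the proof of Lemma 3.4(i) bounds the $l$th error by $\rho_l+2\omega_{\min(k_*,N)}$. If $k_*\ge N$, this is at most $Ct\sqrt{n/N}\,\rho_l$, since $\rho_l\ge n^{-1/2}$. If $k_*<N$, it is at most $C(t+t^{1/2}N^{1/4})\rho_l$, since $\rho_l\ge k_*^{-1/2}$. Both factors are $O(t^{2/3}n^{1/6})$. On $\Omega^c$, which has probability $o(1/n)$, the error is at most 2. ∎

### 4.3 Conditional covariance matrices

Our last example lies outside H2, and its responses belong to the constraint set themselves. Under H3, let $Z_i\sim N_m(0,\Sigma(\mathcal X_i))$ be independent. Here $\Sigma$ is any function with positive semidefinite values whose entries are at most 2 in absolute value. The responses are the entries of $Z_iZ_i^t$.

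For each entry $(j,l)$, define $B_{jl}(k)$ as before, and put $\rho_{jl}=\min_k\{B_{jl}(k)+k^{-1/2}\}$. Let $\Lambda_n^{\rm cov}$ be the analogue of $\Lambda_n$ for positive semidefinite estimators based on $Z_1,\dots,Z_n$.

Without the constraint, a ratio $O(\log n)$ is attainable. Apply the estimator of Section 2 to each entry, with $\Gamma=\mathbb R$, $V=g=1$ and $t=C\log n$. Lemma 3.4(i) is deterministic, and Bernstein's inequality replaces part (ii).

**Theorem 4.2** *There are absolute constants $c,C>0$ such that, for $m\ge5$ and $n\ge2$,*

$$c\,n^{1/4}\le\Lambda_n^{\rm cov}\le C\,n^{1/4}.$$

*The upper bound is attained by $k^{-1}\sum_{i\le k}Z_iZ_i^t$ with $k=\lceil\sqrt n\rceil$.*

**Proof** Each entry of this estimator has error norm at most $B_{jl}(k)+\sqrt{8/k}$. We have $B_{jl}(k)\le4$, $\rho_{jl}\ge\min\{B_{jl}(k),k^{-1/2}\}$ and $\rho_{jl}\ge n^{-1/2}$. So its ratio is at most $4\sqrt k+\sqrt{8n/k}$.

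For the lower bound keep this $k$, and put $a=k^{-1/4}$. Let $G_0,G_1,G_2$ be jointly Gaussian and standard, with $G_0$ independent of the others and $\operatorname{corr}(G_1,G_2)=\gamma$. Let $\Sigma_\gamma$ be the covariance matrix of

$$(G_0,\ G_0+aG_1,\ G_0+aG_2,\ G_1,\ G_2),$$

padded with zeros if $m>5$. Up to symmetry, only the entries $23$, $25$, $34$ and $45$ depend on $\gamma$. Entry $23$ equals $1+a^2\gamma$, and entry $45$ equals $\gamma$.

Under $P_0$, let $\Sigma$ equal $\Sigma_1$ at $x,\mathcal X_1,\dots,\mathcal X_k$, and $\Sigma_0$ at the other covariates. Under $P_1$, replace $\Sigma_1$ by $\Sigma_1/(1+a^2)$, which makes entry $23$ constant. Since $\Sigma_1$ has rank two, a Gaussian integral gives

$$E_1(dP_0/dP_1)^2=(1-a^4)^{-k}=(1-1/k)^{-k}\le4.$$

Let a positive semidefinite estimator have worst-case ratio $\lambda<\infty$. Let $A$ be its mean under $P_0$, and put $\delta=\lambda/\sqrt n$. The entries that do not depend on $\gamma$ are constant under $P_0$, so $A$ is within $\delta$ of them. As in Lemma 3.9,

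$$|A_{23}-1|\le2\delta,\qquad A_{45}\ge1-\lambda/\sqrt k.$$

The matrix $A$ is positive semidefinite, so $A_{jl}=\langle z_j,z_l\rangle$ for some vectors $z_j$. Put $y=(z_2-z_1)/a$, $y'=(z_3-z_1)/a$ and $\eta=\delta/a^2=\lambda\sqrt{k/n}$. Then

$$\|y-z_4\|^2=\frac{A_{11}+A_{22}-2A_{12}}{a^2}-\frac{2(A_{24}-A_{14})}a+A_{44}\le9\eta,$$

because the middle expression vanishes when $A=\Sigma_\gamma$. In the same way, $\|y'-z_5\|^2\le9\eta$ and

$$\langle y,y'\rangle=(A_{23}-A_{12}-A_{13}+A_{11})/a^2\le5\eta.$$

Also $\|z_4\|^2$ and $\|z_5\|^2$ are at most $1+\eta$. If $\eta\le10^{-3}$, it follows that

$$A_{45}\le5\eta+3\sqrt\eta\,(\|z_5\|+\|y\|)<1/2,$$

and so $\lambda\ge\sqrt k/2$. Otherwise $\lambda>10^{-3}\sqrt{n/k}$. In both cases $\lambda\ge cn^{1/4}$. ∎

In this worst-case sense, no positive semidefinite estimator improves on a single fixed bandwidth by more than a constant factor. The conclusion concerns a class that contains singular matrices. It is not claimed for classes with eigenvalues bounded away from zero.

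## 5 Conclusion

For pointwise estimation with a fixed number of Gaussian responses of known covariance, the constant (3) decides whether separate data-driven bandwidths are compatible with a convex constraint. When it is finite, it is the exact asymptotic factor by which the constraint raises the best oracle ratio, and the estimator of Section 2 attains that factor. Ordering is free under equal variances, a composition costs an explicit constant, and a curved constraint can cost a power of $n$.

Several questions remain. When $\kappa=\infty$ we have no general formula for the growth of $\Lambda_n$, and for the ball our bounds differ by a factor $(\log n)^{1/3}$. The exact constant for an unknown or covariate-dependent error covariance, and the corresponding problem under integrated loss, are not treated here.
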